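# Identifying Influence-Receptivity Network Structure from Co-authorship

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence-receptivity model has a variant for citation data in which each observation contains only the rows that belong to its authors. This variant has been fitted with topic distributions taken from text. We ask when the network data determine the topics by themselves. For generic parameters the answer is a single count $c$ on the author-paper graph. For every graph and every number $K$ of topics, the receptivity matrices that fit the data form a set of dimension $\max\{K(K-1)-c,0\}$, up to scaling. On a connected graph, all parameters are unique once $c\ge K^2-1$. Single-author papers alone never suffice. In a connected group of authors with at least $K$ papers each, $K+1$ co-authorships in any arrangement give uniqueness, while $K-1$ leave a continuum of solutions.

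## 1 Introduction

A latent network structure can be interpreted only if the data determine it. Yu, Gupta and Kolar [13] give each node an influence vector and a receptivity vector over $K$ topics. They show how to learn these vectors jointly with the topic distributions when every observation is a full adjacency matrix. For citation data they use a different model, in which a paper reveals only the rows of its authors. There they obtain the topic distributions from the abstracts. In this paper we ask whether such outside information is needed.

For example, suppose that a researcher writes many papers alone. The responses to her papers fill out a hyperplane, but nothing marks which points of the hyperplane are the pure topics. A small change in the definition of the topics can be absorbed by her influence vector and by the topic distributions of her papers. Now suppose that she writes a paper with a second researcher. One topic distribution is then seen through two influence vectors, and some of these changes become detectable.

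We measure exactly how much is gained in this way, for an arbitrary pattern of authorship. The result is a formula that can be evaluated in linear time. Counting parameters shows that the ambiguity is at least as large as the formula says. The main work is to show that no pattern, however irregular, contains a further hidden redundancy.

**Notation.** There are $p$ nodes, $n$ papers and $K\ge2$ topics. We index papers by $i$, nodes by $j$, and topics by $k,l$. We write $\odot$ for the entrywise product and $x_+=\max\{x,0\}$. A *monomial* matrix is an invertible diagonal matrix times a permutation matrix. *Generic* means outside a proper algebraic subset.

## 2 Model

Let $B_1,B_2\in\mathbb R^{p\times K}$ be the nonnegative influence and receptivity matrices, and let $b_j$ be row $j$ of $B_1$. Paper $i$ has a topic distribution $m_i\ge0$ with $1^\top m_i=1$, and $M$ is the matrix with rows $m_i$. The citation model of [13, Section 7] has mean

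$$X_i^*=\big[B_1\,\mathrm{diag}(m_i)\,B_2^\top\big]\odot A_i, \tag{1}$$

where row $j$ of $A_i$ is all ones if $j$ is an author of paper $i$, and is zero otherwise.

The *authorship graph* $\Gamma$ is the bipartite graph that joins each paper to its authors. Every paper has an author, and nodes without papers are left out of $\Gamma$. We use the following quantities.

- $\mathcal E$ is the edge set, and $\kappa$ is the number of components.
- $I_j$ is the set of papers of author $j$, and $d_j=|I_j|$.
- $n_C$ is the number of papers in component $C$.
- $\beta=|\mathcal E|-\#\text{vertices}+\kappa$ is the cycle rank.

Our count is

$$c(\Gamma)=K\beta+\sum_C(n_C-K)_+-\sum_j(d_j-K)_+ . \tag{2}$$

Let $W$ be the $|\mathcal E|\times K$ matrix with rows $m_i\odot b_j$, $(i,j)\in\mathcal E$. Knowing the means (1) is the same as knowing $WB_2^\top$. A *solution* is an admissible triple $(B_1',B_2',M')$ with the same means as the true one. The *ambiguity* is the dimension of the set of matrices $B_2'$ that occur in solutions, after their columns are scaled to sum to one.

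**Related Works.** Model (1) is a CP tensor observed along a set of fibers, with a sum-to-one constraint on one factor. The closest work is that of Sørensen and De Lathauwer [11], who give uniqueness conditions and an eigenvalue algorithm for tensors with missing fibers. Kanatsoulis et al. [10] treat patterns covered by overlapping complete blocks, each of which has a unique decomposition. Those results concern unconstrained factors. By Remark 1, no such result can apply when $\beta<K-1$, and this is the range in which most of our work lies.

For patterns of single entries, Ashraphijuo and Wang [2] give conditions in terms of subpatterns, and Hamaguchi and Tanigawa [9] treat random patterns. Cruickshank et al. [6] cast tensor completion as a rigidity problem and ask for combinatorial characterizations. Theorem 1 gives such a characterization for model (1), in every rank.

We borrow several tools. The trisecant argument is known for fully observed tensors [3]. The Hessian test for uniqueness comes from the theory of weak defectivity [4, 5]. Our degenerations are in the spirit of Draisma's tropical method [7], and our merging step resembles Whiteley's vertex splitting [12].

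## 3 Linearization

Suppose that we replace $B_2$ by $B_2(I-\epsilon N)$. The diagonal of $N$ only rescales the topics, so we take it to be zero. The change can be absorbed to first order exactly when there are vectors $\dot m_i,\dot b_j$ with

$$N(m_i\odot b_j)=\dot m_i\odot b_j+m_i\odot\dot b_j\qquad\text{for all }(i,j)\in\mathcal E, \tag{3}$$

$$1^\top\dot m_i=0\qquad\text{for all }i. \tag{4}$$

We write $\mathcal N$ for the space of such matrices $N$.

This system explains the three terms of (2). The matrix $N$ has $K(K-1)$ entries, and each independent cycle gives $K$ conditions through (3). Each paper gives one condition through (4), except that the first $K$ papers of a component only fix its $K$ scales. Finally, once (4) holds for $K$ papers of an author, it holds for all of her papers.

## 4 Theoretical result

In this section we compute the ambiguity. All proofs are in the Appendix. We use two conditions.

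**Rank Condition (RC).** The matrix $B_2$ has rank $K$, and $n\ge K$.

This says that the topics have linearly independent audiences. It allows $B_2$ to be sparse.

**Genericity Condition (GC).** The entries of $B_1$ and $M$ are positive, and $(B_1,M)$ lies outside a proper algebraic subset that depends only on $\Gamma$ and $K$.

This holds almost surely when the parameters are drawn from a density. The first lemma reduces the problem to the linear system, and the second makes the parameter count rigorous.

**Lemma 1.** *Under (RC) and (GC), the ambiguity is at most $\dim\mathcal N$. Equality holds if $B_2$ has positive entries.*

**Lemma 2.** *Under (GC), we have $\dim\mathcal N\ge K(K-1)-c(\Gamma)$.*

Our main theorem says that this count is always attained.

**Theorem 1.** *Suppose (RC) and (GC) hold. For every authorship graph,*

$$\dim\mathcal N=\big(K(K-1)-c(\Gamma)\big)_+ . \tag{5}$$

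*Hence, if $c(\Gamma)\ge K(K-1)$, only finitely many receptivity matrices fit the data, up to scaling. If $c(\Gamma)<K(K-1)$ and $B_2$ has positive entries, the ambiguity is exactly $K(K-1)-c(\Gamma)$.*

**Remark 1.** Suppose that the sum-to-one constraint is dropped, so that the model is an ordinary CP tensor with missing fibers. Then the right side of (5) becomes $K(K-1-\beta)_+$, and Theorem 2(i) below still holds. For a connected pattern on $n$ papers and $p$ authors, any $n+p+K-1$ fibers therefore give uniqueness, and $n+p+K-2$ fibers are necessary for finiteness.

## 5 Identifying network and topic distributions uniquely

Theorem 1 leaves finitely many candidates. A small surplus in the count removes all but one.

**Theorem 2.** *Suppose (RC) and (GC) hold, together with one of the following:*

1. *(i) $\beta\ge K$;*
2. *(ii) some component $C$ has $c(C)\ge K^2-1$;*
3. *(iii) some component $C$ has $c(C)\ge1$ and $c(\Gamma\setminus C)\ge K(K-1)$.*

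*Then $B_2$ is unique up to permutation and scaling of its columns. Once these are fixed, the vectors $b_j$ and $m_i$ are unique in every component with at least $K$ papers.*

**Remark 2.** One of (ii) and (iii) holds whenever $c(\Gamma)\ge2K^2$. For connected graphs with $K(K-1)\le c(\Gamma)<K^2-1$, we prove finiteness but do not decide uniqueness in general.

## 6 Application to authorship patterns

If every paper has one author, then every component is a star and $c(\Gamma)=0$. For positive $B_2$ the ambiguity is then $K(K-1)$, however large $n$ is. More generally, let a paper with $a$ authors count as $a-1$ *co-authorships*, and let $\chi=|\mathcal E|-n$ be their total number.

**Corollary 1.** *Suppose (RC) and (GC) hold and every author has at least $K$ papers. Then $c(\Gamma)=(K-1)\chi$. For positive $B_2$ the ambiguity is $(K-1)(K-\chi)_+$. If one component contains $K+1$ co-authorships, then $B_2$, $M$ and the influence vectors of all authors are unique up to permutation and scaling.*

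With the six topics of [13], seven co-authorships in a connected group of such authors are enough. The responses must, however, be recorded separately for each author, as they are when several accounts post the same item. The binary citation encoding in [13] gives co-authors identical rows, which model (1) fits exactly only at nongeneric parameters.

At the opposite extreme, uniqueness is possible when most nodes have written nothing.

**Corollary 2.** *Fix $K$ and let $p\to\infty$. Give each paper an independent, uniformly random pair of authors, and assume (RC) and (GC). If $n/p^{K/(K+1)}\to\infty$, then with probability tending to one $B_2$ is unique up to permutation and scaling. If $n/p^{K/(K+1)}\to0$ and $B_2$ is positive, then with probability tending to one the ambiguity is $K(K-1)$.*

## 7 Conclusion

In model (1), one count on the authorship graph decides whether the topics are identifiable without text, up to finitely many alternatives. A slightly larger count gives uniqueness.

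Our results concern the means, and they give neither an efficient algorithm nor an error rate. It would be useful to obtain both near the threshold. It also remains to settle the range in Remark 2, and to find the corresponding count when $B_1$ and $M$ are sparse.

## A Technical proofs

We work over $\mathbb C$ and use four classical facts. In the first three, $\mathcal X$ is an irreducible projective variety of codimension $e$ in its linear span, and generic subspaces are taken inside that span.

- **(F1)** If $K\le e$, the span of $K$ generic points of $\mathcal X$ meets $\mathcal X$ only in those points [4, Proposition 2.6].
- **(F2)** If $K=e+1$, a generic $\mathbb P^{K-1}$ meets $\mathcal X$ transversally in finitely many points, any $K$ of which are independent [1, Chapter III].
- **(F3)** If $K\ge e+2$, a generic $\mathbb P^{K-1}$ meets $\mathcal X$ in an irreducible variety (Bertini's theorem).
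- **(F4)** Given a morphism from an irreducible variety and a dense open subset of its domain, every component of a generic fiber meets that subset.

**Setup.** Rescaling a vector $m_i$ does not change the problem if we rescale its prescribed sum as well. We may therefore treat all entries of $B_1$ and $M$ as free nonzero variables.

Let $\mathbb T$ be the torus of points $P=(\mu,\nu)$, with a coordinate $\mu_i\ne0$ for each paper and $\nu_j\neq0$ for each author. Put $w(P)=(\mu_i\nu_j)_{(i,j)\in\mathcal E}$. Topic $k$ is the point $P_k=(\mu^k,\nu^k)$ with $\mu^k_i=m_{ik}$ and $\nu_j^k=b_{jk}$. Define

$$L=\mathrm{span}\{w(P_1),\dots,w(P_K)\},\qquad Y_L=w^{-1}(L).$$

The monomials $\mu_i\nu_j$ are distinct, so $w(\mathbb T)$ spans $\mathbb C^{\mathcal E}$. In logarithmic coordinates, $dw$ is the incidence matrix of $\Gamma$. Its image has codimension $\beta$ and its kernel has dimension $\kappa$.

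Coordinate $k$ of (3) reads $dw_{P_k}(\dot P_k)=\sum_{l\ne k}N_{kl}w(P_l)$. Generically the $K-1$ vectors on the right have maximal rank modulo the image of $dw_{P_k}$. Hence (3) alone leaves a space of matrices $N$ of dimension

$$K(K-1-\beta)_+ , \tag{6}$$

as stated in Remark 1. When $\beta\le K-1$, we write $D=K-1-\beta$.

### A.1 Proof of Lemma 1.

Generically $W$ has rank $K$, so every solution has $B_2'=B_2G$ with $G$ invertible. Solutions thus lie in the fiber over $W$ of the map $(G,B_1',M')\mapsto W'G^\top$, where $M'$ has rows summing to one. The domain is irreducible and the map is $GL_K$-equivariant, so this fiber is generic.

By (F4), the dimension of the image of the fiber in $GL_K$ modulo column scaling can be computed from the differential at a generic point. That computation is (3)–(4), and it gives $\dim\mathcal N$. This bounds the ambiguity.

The constant rank theorem gives a real family of the same dimension through the true parameters. If $B_2$ is positive, the nearby members of this family are positive. ∎

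### A.2 Proof of Lemma 2.

First let $\beta\le K-1$. A *relation* is a vector $\lambda\in\mathbb C^n$ with $\sum_{i\in C}\lambda_im_i=0$ for each component $C$. The relations form a space of dimension $\sum_C(n_C-K)_+$.

Given $N$, equation (3) determines the $\dot m_i$ up to adding $t_C\odot m_i$, with one vector $t_C$ for each component. So (4) can be satisfied exactly when

$$\sum_i\lambda_i\,1^\top\dot m_i=0\qquad\text{for every relation }\lambda. \tag{7}$$

An *author relation* is a relation supported on one set $I_j$. By (3), on $I_j$ the vector $\dot m_i$ is a fixed linear function of $m_i$. Author relations therefore satisfy (7) automatically.

We claim that the spaces of author relations of different authors are independent. Suppose that nonzero author relations of $r$ distinct authors sum to zero, so that $r\ge2$. Each support has at least $K+1$ papers, and each of these papers lies in at least two supports. The supports form a subgraph with $e\ge(K+1)r$ edges and at most $r+e/2$ vertices. Its cycle rank is at least $e/2-r+1\ge K$, a contradiction.

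Thus the relations modulo the author relations have dimension $c-K\beta\ge0$. Together with (6), this gives $\dim\mathcal N\ge KD-(c-K\beta)=K(K-1)-c$.

Deleting an edge on a cycle lowers $c$ by $K$ or $K-1$. It follows that

$$\beta\ge K-1\quad\Longrightarrow\quad c\ge K(K-1), \tag{8}$$

which settles the remaining case. ∎

### A.3 Proof of Theorem 1.

For the induction we impose (4) only on a set $S$ of *marked* papers, and we write $\mathcal N_S$ for the resulting space. Let $s_C$ be the number of marked papers in $C$, and put

$$g=\sum_C(s_C-K)_+ .$$

Let $\beta\le K-2$. Call a configuration $(P_1,\dots,P_K)$ *regular* if $\dim L=K$ and $L+\mathrm{im}\,dw_{P_k}=\mathbb C^{\mathcal E}$ for each $k$. Then $Y_L$ is smooth of dimension $D+\kappa+1$ at $P_k$. Let $T_k\subset\mathbb C^S$ be the image of its tangent space under $(\dot\mu,\dot\nu)\mapsto\dot\mu|_S$. Scaling $\nu$ does not move $\mu$, so $\dim T_k\le D+\kappa$.

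We call $(\Gamma,S)$ **rigid** if some regular configuration has

$$\dim(T_1+\dots+T_K)=K(D+\kappa).$$

When all $s_C\ge K$, this is equivalent to $\mathcal N_S=0$ generically. Indeed, if $N=0$, then the marked papers force every $t_C$ to vanish, and only the scalings of the $\nu^k$ remain.

A *stress* is a vector $\lambda\in\mathbb C^S$ that annihilates every $T_k$. The function $F_\lambda=\sum_{i\in S}\lambda_i\mu_i$ on $Y_L$ is then critical at each $P_k$, so its Hessian there is well defined. The scalings of $\mu$ and of $\nu$ lie in the kernel of this Hessian. We call a connected pair $(\Gamma,S)$ **strongly rigid** if, at some configuration that witnesses rigidity, these two directions span the common kernel at $P_1$ of the Hessians of all stresses.

Both properties are open conditions, so they hold generically once they hold at one configuration. Both are preserved when more papers are marked.

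**Lemma 3.** *Suppose $\beta\le K-2$, all $d_j\le K$ and all $s_C\ge K$.*

*(a) If $g\ge KD$, then $(\Gamma,S)$ is rigid.*

*(b) If $\Gamma$ is connected and $g\ge KD+K-1$, then $(\Gamma,S)$ is strongly rigid.*

**Lemma 4.** *Let $\beta\le K-2$, let $d_j\ge\beta+2$, and let $i\in I_j$ be unmarked. Then some other paper $i'\in I_j$ has no author in common with $i$ except $j$. Merge $i$ into $i'$, keeping the mark of $i'$ and a single edge to $j$. This lowers $d_j$ by one and preserves $\beta$, $\kappa$, $S$ and the other author degrees. If the merged pair is rigid, or strongly rigid, then so is $(\Gamma,S)$.*

We now prove (5) for every graph, including those with $n<K$. Add single-author papers to each component with fewer than $K$ papers, until it has $K$. By (7), this changes neither $\mathcal N$ nor $c$. If $\beta\ge K-1$, then (5) follows from (6) and (8). So let $\beta\le K-2$.

Suppose $c\ge K(K-1)$, and mark every paper. While some $d_j>K$, unmark a paper of $j$ and merge it by Lemma 4. This preserves $c$. At the end all degrees are at most $K$, and $g=c-K\beta\ge KD$. Lemmas 3(a) and 4 give $\mathcal N=0$.

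Suppose instead that $\delta=K(K-1)-c>0$. Add $\delta$ new components, each a path with $K+1$ papers. Each raises $c$ by one and adds one equation to (7). The enlarged graph has $\mathcal N=0$, so the original graph has $\dim\mathcal N\le\delta$. Lemma 2 gives equality.

The remaining statements follow from Lemma 1. ∎

### A.4 Proof of Lemma 3.

We remove one cycle and one topic at a time, using three lemmas. An author is *full* if $d_j=K$. Let $f_C$ be the number of full authors in $C$, and put $u=\sum_C(f_C-1)_+$.

**Lemma 5.** *Lemma 3 holds when $\beta=0$.*

**Lemma 6.** *In the setting of Lemma 3(a), suppose that $\beta\ge1$ and that all papers of full authors are marked. Suppose also that*

> *(†) either $u\le D$, or else $u=D+1$, some full author lies on a cycle, and $f_C\ge2$ for every component that contains a cycle.*

*Then there are an edge $e^+=(i^+,j^+)$ on a cycle and a set $H\subset S$ of size $D+\kappa$ such that:*

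- *(H1) no two papers of $H$ share an author, and $H\cap I_{j^+}\subset\{i^+\}$;*
- *(H2) each component has a paper in $H$ and at least $K-1$ marked papers outside $H$;*
- *(H3) each full author $j\ne j^+$ has a paper $i_j\in H$, and these papers are distinct.*

**Lemma 7.** *Let $e^+$ and $H$ be as in Lemma 6. If $(\Gamma-e^+,S\setminus H)$ is rigid, or strongly rigid, for $K-1$ topics, then so is $(\Gamma,S)$ for $K$ topics.*

We use induction on $\beta$, starting from Lemma 5. Let $\beta\ge1$. Unmark papers, keeping all $s_C\ge K$, until $g=KD$ in case (a) or $g=KD+K-1$ in case (b). While a full author has an unmarked paper, merge that paper by Lemma 4.

If $f_C\ge1$, the full authors of $C$ and their papers form a subgraph with $Kf_C$ edges and at most $f_C+s_C$ vertices. Its cycle rank is at least $(K-1)(f_C-1)-(s_C-K)$. Summing over $C$ gives

$$(K-1)u\le g+\beta, \tag{9}$$

with equality only if every cycle of $\Gamma$ lies in these subgraphs. Since $KD+\beta=(K-1)(D+1)$, condition (†) holds in case (a).

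In case (b), inequality (9) gives $u\le D+2$. Unmark one more paper. If there is a full author, choose one of her papers and merge it, so that she is no longer full. Now $g=KD+K-2$ and $u\le D+1$. If $u=D+1$, then (9) was an equality. The subgraph of the formerly full authors then still contains a cycle. That cycle has at least two authors, one of whom is still full. So (†) holds again.

Apply Lemma 6. In $(\Gamma-e^+,S\setminus H)$, merge each unmarked paper $i_j$ at its author $j$. By (H1) and (H3), no $i_j$ is the target of another such merge. The resulting graph has degrees at most $K-1$, cycle rank $\beta-1$, and at least $K-1$ marked papers in each component.

For $K-1$ topics, this graph has the same $D$, and its value of $g$ is smaller by $D$. That value is $(K-1)D$ in case (a) and $(K-1)D+K-2$ in case (b). The induction hypothesis applies, and Lemmas 4 and 7 complete the proof. ∎

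### A.5 Proof of Lemma 4.

If each of the other $d_j-1$ papers of $j$ shared a second author with $i$, the cycle rank would be at least $d_j-1>\beta$. So $i'$ exists. The merge removes one vertex and one edge, which gives the stated invariants.

Take a witnessing configuration of the merged graph and set $m_i=m_{i'}$. Every vector in $L$ then has equal coordinates on the edges $(i,j)$ and $(i',j)$. Hence $\mu_i=\mu_{i'}$ on $Y_L$, and $\dot\mu_i=\dot\mu_{i'}$ for every $\dot P$ with $dw_{P_k}(\dot P)\in L$. This identifies $Y_L$, its tangent spaces and its marked coordinates with those of the merged graph. Regularity, the spaces $T_k$ and the Hessians all carry over. ∎

### A.6 Proof of Lemma 5.

Here $D=K-1$. Root each tree at a paper, and let $j$ be an author farthest from the root of her tree. Let $i_0$ be her parent. Her children are at most $K-1$ single-author papers. Let $\Gamma_0$ be the forest obtained by deleting $j$ and her children, and let $g_0$ be its value of $g$.

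For a child $i$, eliminating $\dot b_j$ from (3) gives

$$1^\top\dot m_i=\sum_k m_{ik}\frac{\dot m_{i_0k}}{m_{i_0k}}+\sum_{k\ne l}N_{kl}\frac{b_{jl}}{b_{jk}}\phi_{kl}(m_i),\qquad \phi_{kl}(z)=z_l-\frac{m_{i_0l}}{m_{i_0k}}z_k. \tag{10}$$

Regard a position $(k,l)$ as an edge on $\{1,\dots,K\}$. A set of forms $\phi_{kl}$ is independent exactly when its positions form a forest. All these forms vanish at $m_{i_0}$.

**Part (a).** We prove a stronger claim, in which components may have fewer than $K$ marked papers.

*Claim. Let $R$ be a set of off-diagonal positions in which every row, with at most one exception, is complete or empty. If $|R|\le g$, then generically no nonzero $N\in\mathcal N_S$ is supported on $R$.*

We use induction on the number of authors, and we may assume $R\neq\emptyset$. Let $Z$ be the intersection of two spans: that of the $m_i$ of the marked children of $j$, and that of the other marked $m_i$ in her tree. Then $\dim Z=g-g_0\le K-1$ and $m_{i_0}\notin Z$. The pair $(m_{i_0},Z)$ depends $GL_K$-equivariantly on $M$, so it is a generic pair.

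Put $r=\min\{g-g_0,|R|\}$. By (7) and (10), the equations of $\mathcal N_S$ include those of $\Gamma_0$, together with $r$ equations

$$\sum_{k\ne l}N_{kl}\frac{b_{jl}}{b_{jk}}\phi_{kl}(z)+\psi_z(N)=0. \tag{11}$$

Here $z$ runs over $r$ generic vectors of $Z$, and the linear form $\psi_z$ does not involve $b_j$. The forms $\phi_{kl}$ of any forest with at most $r$ positions are independent on these vectors.

Let $k$ be a nonempty row of $R$, taken to be the incomplete row if there is one. Let $k'$ be another nonempty row, if there is one. Put $b_{jl}=t^{a_l}$, where $a_k=-9$, $a_{k'}=-3$, and the other $a_l$ are distinct numbers in $(0,1)$. Give position $(h,l)$ the weight $a_l-a_h$.

In order of decreasing weight, row $k$ comes first. Next comes row $k'$ without $(k',k)$. These weights are distinct and exceed $3$, and all other weights are below $1$. If $k'$ exists, these positions of $R$ connect $\{1,\dots,K\}$. If it does not, $R$ is a star.

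In both cases, the greedy algorithm finds a unique heaviest forest $R_1\subset R$ among those with at most $r$ positions, and $|R_1|=r$. It exhausts row $k$ before it enters row $k'$. So $R\setminus R_1$ has the shape required in the Claim, and its size is at most $g_0$.

Restrict (11) to matrices supported on $R$, and expand its $r\times r$ minors by columns. Each nonzero term has order $t^a$, where $a$ is the weight of a forest among the columns used. The minor on $R_1$ therefore dominates all the others as $t\to\infty$. Thus the span of the equations (11) converges to the span of the equations $N_{hl}=0$, $(h,l)\in R_1$.

By induction, the limiting system has only the zero solution. The same then holds for large $t$. This proves the Claim, and (a) is the case where $R$ contains every position.

**Part (b).** Let $\Gamma$ be a tree with $g=K(K-1)+\sigma$, where $0\le\sigma\le K-1$. By (a), its stresses form a space of dimension $\sigma$.

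Near $P_1$, and modulo the two scalings, we parametrize $Y_L$ by $\xi=(\xi_2,\dots,\xi_K)$. To do so we set $w=w(P_1)+\sum_{l\ge2}\xi_lw(P_l)$ and hold the root coordinate fixed. We show that the common kernel of the Hessians has codimension at least $\sigma$ in $\xi$-space. The case $\sigma=K-1$ gives (b).

We again use induction on the number of authors. Let $j$ have $r$ marked children, so that $g_0=g-r$. We may assume $r,\sigma\ge1$. Put $b_{j1}=\epsilon$, and define

$$\ell_0(\xi)=\sum_{l\ge2}m_{i_0l}b_{jl}\xi_l,\qquad \ell_i(\xi)=\sum_{l\ge2}\phi_{1l}(m_i)b_{jl}\xi_l .$$

For a child $i$, we have

$$\mu_i(\xi)=\mu_{i_0}(\xi)\left(\frac{m_{i1}}{m_{i_01}}+\frac{\ell_i(\xi)}{\epsilon\, m_{i_01}+\ell_0(\xi)}\right).$$

The forms $\ell_i$ are generic and independent of the parameters of $\Gamma_0$. As $\epsilon\to0$, the differential of $\epsilon\mu_i$ tends to $\ell_i$ at $P_1$ and to zero at the other $P_k$. The quadratic part of $\epsilon^2\mu_i$ at $P_1$ tends to $-\ell_0\ell_i/m_{i_01}$.

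Use $\epsilon\mu_i$ in place of $\mu_i$ for the marked children. In the limit, these children impose $r$ generic linear conditions on row $1$ of $N$. The limiting system is still rigid. To see this, specialize the $\ell_i$ to coordinate forms and apply the Claim to $\Gamma_0$, noting that $K(K-1)-r\le g_0$. Hence the stress spaces converge to the $\sigma$-dimensional stress space of the limit.

The limiting stresses that vanish on the children are the stresses of $\Gamma_0$. By the Claim, these form a space of dimension $(\sigma-r)_+$. So the child coordinates $(\lambda_i)$ of the limiting stresses fill a space of dimension $\min\{r,\sigma\}$. After multiplication by $\epsilon$, the corresponding Hessians converge to a fixed nonzero multiple of $\ell_0\sum_i\lambda_i\ell_i$. The kernel of this quadratic form lies in $\{\sum_i\lambda_i\ell_i=0\}$.

If $r\ge\sigma$, we obtain $\sigma$ independent conditions. If $r<\sigma$, we obtain all $r$ generic conditions $\ell_i=0$, and by induction the stresses of $\Gamma_0$ give $\sigma-r$ more. Rank is lower semicontinuous, so the bound holds for small $\epsilon\ne0$. ∎

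### A.7 Proof of Lemma 6.

A *branch* at a full author $j$ is a component of $C-j$, where $C$ is the component of $j$. There are at least $K-\beta=D+1$ branches at $j$. There are $K\ge D+2$ branches if $j$ lies on no cycle.

A branch is *free* if it contains no full author. It is *light* if all its marked papers belong to $I_j$. A light branch is free, because two authors with the same $K$ papers would give $\beta\ge K-1$.

**Choice of $e^+$.** If full authors lie on cycles, choose $j^+$ among them. Prefer one with no free branch, and failing that, one with no light branch. If no full author lies on a cycle, let $j^+$ be any author on a cycle. Let $e^+=(i^+,j^+)$ be any edge at $j^+$ that lies on a cycle.

**Choice of the papers $i_j$.** Every full author $j\ne j^+$ has a free branch that avoids $j^+$. We check this in two cases.

If $j^+$ is not full, then $u\le D$ and $j$ has at least $D+2$ branches, so the statement is clear.

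If $j^+$ is full, suppose that a full author $j$ has no free branch. Since $u\le D+1$, she has exactly $D+1$ branches, each with exactly one full author. In particular she lies on a cycle. For any other full author of her component, all the remaining full authors lie in the branch containing $j$. Other components have at most one full author. So $j$ is the only full author with no free branch, and $j=j^+$.

For each full $j\ne j^+$, choose such a branch $Q_j$, light if possible, and a paper $i_j\in I_j\cap Q_j$. The connected set $Q_j\cup\{j\}$ avoids every other full author $j'$. It therefore misses $Q_{j'}$, since otherwise $Q_{j'}$ would contain $j$. So these sets are pairwise disjoint, and $H_0=\{i_j\}$ satisfies (H1) and (H3).

By (†), the set $H_0$ together with one paper from each component that it misses has size at most $D+\kappa$. It is therefore enough to extend $H_0$ to a set of size *at least* $D+\kappa$ that satisfies (H1) and (H2). We can then discard the surplus. In a component with a full author, the second half of (H2) follows from (H1).

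**Case 1: some $Q_j$ is not light.** Then no branch at $j$ that avoids $j^+$ is light.

If $j$ lies on no cycle, put $j^*=j$. If $j$ lies on a cycle, then $j^+$ is full, so $j$ has no light branch at all. By our choice, $j^+$ then has none either, and we put $j^*=j^+$.

In both cases, at least $D+1$ branches at $j^*$ avoid $j^+$ and are not light. From each such branch that misses $H_0$, add a marked paper outside $I_{j^*}$. This preserves (H1) and gives at least $D+1$ papers in the component of $j^*$.

From each component that is still missed, add a marked paper outside $I_{j^+}$. If there is none, then $j^+$ is full, and we add the marked paper $i^+$.

**Case 2: every $Q_j$ is light.** Let $U$ consist of the full authors and $j^+$. Let $S'$ be the set of marked papers with no author in $U$. These papers lie outside every $Q_j$, so they share no author with $H_0$. Together with their authors, they form a graph with author degrees at most $K-1$ and cycle rank at most $K-3$.

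We claim that every nonempty subset of $S'$ contains a paper that shares an author with at most $K-2$ others in the subset. Suppose not. In the graph of that subset, delete the authors of degree one and take a component. Every vertex now has degree at least two, and

$$\sum_v(\deg v-2)\le2(K-3)-2 .$$

Each paper and its authors contribute at least $K-3$ to this sum. So any two papers share an author. There are at least $K$ papers, so no author is common to all of them.

Take a minimal subfamily with no common author. It has $r\ge3$ papers, and there are $r$ distinct authors who each miss exactly one of them. The subfamily and its authors thus have cycle rank at least $r(r-1)-2r+1\ge r-2$. Every further paper has at least two authors among those of the subfamily, and so adds a cycle. The cycle rank is then at least $K-2$, a contradiction. This proves the claim.

Let $s'_C=|S'\cap C|$ and $z_C=|U\cap C|$, so that $s_C\le Kz_C+s_C'$. By the claim, we can greedily add $\lceil s_C'/(K-1)\rceil$ papers of $S'\cap C$ with no shared authors.

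A component that does not contain $j^+$ now has at least $\lceil s_C/K\rceil$ chosen papers. The component of $j^+$ has $z_C-1+\lceil s'_C/(K-1)\rceil$. This is at least $\lfloor s_C/K\rfloor$ unless $s_C'=0$ and $s_C=Kz_C$. In that exceptional case, the authors in $U\cap C$ are full and have disjoint sets of papers. Then $i^+$ is marked and lies outside every $Q_j\cup I_j$ with $j\neq j^+$, so we add it.

In a component with no full author, keep at most $\lceil s_C/K\rceil$ papers. This ensures (H2). The total number of papers exceeds $\sum_Cs_C/K-1\ge D+\kappa-1$, as required. ∎

### A.8 Proof of Lemma 7.

Fix generic points $P_1,\dots,P_{K-1}$. Put $\alpha=K+1$, and let $P_K(t)$ have coordinates

$$\mu_i=t^{\alpha\mathbf 1\{i\in H\}+\mathbf 1\{i=i^+\}},\qquad \nu_j=t^{\alpha\mathbf 1\{j=j^+\}}.$$

We let $t\to\infty$.

**The first $K-1$ topics.** By (H1), the edge $e^+$ has strictly the largest exponent in $w(P_K(t))$. So $L$ converges to $L'\oplus\mathbb C^{\{e^+\}}$, where $L'$ is the space defined by $P_1,\dots,P_{K-1}$ for $\Gamma-e^+$. The preimage of this limit under $w$ is exactly $Y_{L'}$, and the regularity condition holds there at each $P_k$ with $k<K$.

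By the implicit function theorem, $Y_L$ converges analytically to $Y_{L'}$ near each of these points. In particular, its tangent spaces and its second derivatives converge.

**The last topic.** We show that $T_K$ converges to the coordinate subspace $\mathbb C^H$. Modulo the scaling of $\nu$, the tangent space at $P_K$ is the solution space of

$$\frac{\dot\mu_i}{\mu_i}+\frac{\dot\nu_j}{\nu_j}=\sum_{l<K}N_{Kl}\frac{W_{el}}{\mu_i\nu_j},\qquad e=(i,j)\in\mathcal E .$$

Let $H'\subset S$ have size $D+\kappa$. The Plücker coordinate of $T_K$ at $H'$ is the complementary maximal minor of this system, multiplied by $\prod_{i\in H'}\mu_i$. Expanding that minor along the last $K-1$ columns gives

$$\prod_{i\in H'}\mu_i\ \sum_{\mathcal F}\pm\frac{\det(W_{el})_{e\in\mathcal F,\,l<K}}{\prod_{(i,j)\in\mathcal F}\mu_i\nu_j}. \tag{12}$$

By the standard formula for minors of an incidence matrix, $\mathcal F$ runs over the sets of $K-1$ edges whose complement is a spanning forest with exactly one vertex of $H'$ in each tree.

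If $H'\ne H$, then (12) has degree at most $\alpha(|H|-1)+1=\alpha|H|-K$ in $t$.

Now let $H'=H$. By (H1), the edges at $H$ and at $j^+$ form a forest with at most one vertex of $H$ in each tree. By (H2), it extends to a spanning forest of the required kind. Each omitted edge has exponent at most one, so the corresponding term has degree at least $\alpha|H|-(K-1)$.

This term cannot cancel. Since $w(\mathbb T)$ spans $\mathbb C^{\mathcal E}$, the determinants for distinct $\mathcal F$ are linearly independent functions of $P_1,\dots,P_{K-1}$. Hence, for large $t$, the configuration is regular, and $T_K\to\mathbb C^H$.

**Conclusion.** By hypothesis, the limits of $T_1,\dots,T_{K-1}$ project onto independent subspaces of $\mathbb C^{S\setminus H}$, each of dimension $D+\kappa$. So the sum of all $K$ limits is direct, and $(\Gamma,S)$ is rigid.

The stress spaces therefore converge to the stress space of $(\Gamma-e^+,S\setminus H)$, extended by zero on $H$. The Hessians at $P_1$ converge as well. For large $t$, their common kernel has dimension at most that of the limit, which proves the statement on strong rigidity. ∎

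### A.9 Proof of Theorem 2.

It is enough to show that the matrix $G$ of Section A.1 is monomial. After relabeling and rescaling, we then have $W'=W$. This gives $m_i'=t_C\odot m_i$ on each component $C$, and the row sums force $t_C=1$ when $n_C\ge K$.

Monomial matrices form a closed subset of $GL_K$. By (F4), we may therefore restrict attention to complex solutions with nonzero entries. Such a solution is a tuple

$$P_1',\dots,P'_K\in Y_L\qquad\text{with}\qquad\sum_k\mu'^k=q:=\sum_k\mu^k,$$

whose images under $w$ span $L$. We must show that these images are proportional to the $w(P_k)$, in some order. Let $\mathcal X\subset\mathbb P^{|\mathcal E|-1}$ be the closure of the image of $w$. It is irreducible, spans the ambient space, and has codimension $\beta$.

**Case (i).** This is (F1) applied to $\mathcal X$. The row sums are not used.

**Case (ii).** We keep only the data of $C$, so that $\Gamma$ is connected. By (i), we may assume $\beta\le K-1$. Generically $L+\mathrm{im}\,dw_{P_k}=\mathbb C^{\mathcal E}$ for all $k$. The map from configurations to $L$ is then a submersion, so $L$ is a generic subspace.

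*Suppose first that $D\ge1$.* Mark all papers. The merging in Section A.3 and Lemma 3(b) show that $\Gamma$ is strongly rigid. By symmetry, the Hessian condition holds generically at every $P_k$. The variety $Y_L$ is irreducible by (F3), because $w$ is a homomorphism of tori with connected kernel.

Consider the map $Y_L^K\to\mathbb C^n$ that sums the $\mu$-coordinates. By (F4), we may assume that the second solution $(P'_k)$ is also a generic point of its domain. For $t$ near $(1,\dots,1)$, the points $q(t)=\sum_kt_k\mu^k$ then lift to an analytic family $(P_k'(t))$ through $(P_k')$.

The tangent space of the image at $q(t)$ is $T_1+\dots+T_K$, which does not depend on $t$. So the two solutions have the same stresses, and every $F_\lambda$ is critical at each $P_k'(t)$. By strong rigidity and the implicit function theorem, the common critical set near $P_k'$ is just its orbit under the two scalings.

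It follows that $q(t)$ stays in the span of the $\mu'^k$. This span therefore equals the span of the $\mu^k$.

By rigidity, the closure of $\{[\mu]:(\mu,\nu)\in Y_L\}$ has dimension $D$, and its projective span has dimension at least $K(D+1)-1$. Its codimension in that span is at least $(K-1)(D+1)\ge K$. By (F1), each $\mu'^k$ is proportional to $\mu^k$ after relabeling. Rigidity also shows that the linear space $\{\nu:w(\mu^k,\nu)\in L\}$ is a line. Hence $w(P'_k)$ is proportional to $w(P_k)$.

*Suppose next that $D=0$.* By (F2), $Y_L$ consists of finitely many orbits under the two scalings. For fixed $L$, the vector $q$ is generic in the span of the $\mu^k$. So a second solution would give a further orbit, with a point $P_0=(\mu^0,\nu^0)$ such that $\mu^0$ lies in that span. This would hold on an open set of configurations, on which we can choose $P_0$ analytically. By (F2), we have $w(P_0)=\sum_kx_kw(P_k)$ with every $x_k\ne0$.

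Since $c>K\beta$, Section A.2 gives a relation $\lambda$ that is not a sum of author relations. It satisfies $\lambda^\top\mu^0=0$, so it annihilates the tangent space of $Y_L$ at $P_0$. Hence there is a vector $\omega$ annihilating $L$ with

$$\lambda^\top\dot\mu=\omega^\top dw_{P_0}(\dot\mu,\dot\nu)\qquad\text{for all }(\dot\mu,\dot\nu).$$

In particular, $\lambda_i=\sum_j\omega_{ij}\nu_j^0$.

Now vary the single parameter $b_{jk}$. The vector $\lambda$ stays a relation, so $\lambda^\top\mu^0$ stays zero. Differentiating, and using that $\omega$ annihilates $L$, we get

$$0=\omega^\top\frac{\partial\, w(P_0)}{\partial b_{jk}}=x_k\sum_{i\in I_j}\omega_{ij}m_{ik}.$$

So each $(\omega_{ij})_{i\in I_j}$ is an author relation, and $\lambda$ is a sum of author relations. This is a contradiction.

**Case (iii).** By (5) and Section A.1, the data of $\Gamma\setminus C$ leave finitely many matrices $G$, up to column scaling. These do not depend on the parameters of $C$.

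Let $\mathcal V$ be the closure of the set of matrices $W$ of the component $C$, with row sums of $M$ equal to one. It is irreducible and is preserved by right multiplication by monomial matrices. If a candidate $G$ survives for generic parameters of $C$, then $\mathcal VG^{-\top}=\mathcal V$.

The Lie algebra of the stabilizer of $\mathcal V$ contains the diagonal matrices and is invariant under conjugation by monomial matrices. So it consists either of the diagonal matrices or of all matrices. The second alternative gives $\dim\mathcal N=K(K-1)$ for $C$, which contradicts (5) because $c(C)\ge1$. The stabilizer therefore normalizes the diagonal matrices, and $G$ is monomial. ∎

### A.10 Proof of Corollaries 1 and 2.

Suppose that there are $a$ authors, each with at least $K$ papers. Then (2) gives

$$c=K(|\mathcal E|-n-a+\kappa)+(n-K\kappa)-(|\mathcal E|-Ka)=(K-1)\chi .$$

The same identity holds in each component. Corollary 1 now follows from Theorems 1 and 2(ii).

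For Corollary 2, view the papers as the edges of a random multigraph on the $p$ nodes. Suppose $n=o(p^{K/(K+1)})$. The expected number of connected sets of $K+1$ papers is $O(n^{K+1}/p^K)=o(1)$, and the expected number of cycles is also $o(1)$. So $c=0$ with probability tending to one, and Theorem 1 applies.

Suppose instead that $n/p^{K/(K+1)}\to\infty$. Discarding papers can only enlarge the set of solutions, so we may assume $n=o(p)$. In this range, the number of components that are paths with $K+1$ papers tends to infinity in probability [8]. Each such component has $c=1$. Theorem 2(iii), applied to $K(K-1)+1$ of them, gives uniqueness. ∎
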